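# Large Stepsize Gradient Descent for Logistic Regression: One Inequality Controls Every Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Wu, Bartlett, Telgarsky, and Yu (2024) on *gradient descent* (GD) with an arbitrary constant stepsize for separable logistic regression. The theorem bounds the average loss while GD oscillates, the last-iterate loss once GD is stable, and the time needed to become stable. We read all three bounds off one inequality, which follows from a tangent line of the scalar loss and the expansion of one square. The proof uses no comparator vector, bound on the iterate norm, Hessian, or entropy estimate. It covers every stepsize and recovers or improves every constant.

## 1 Introduction

Constant-stepsize *gradient descent* (GD) is the iteration

$$w_{t+1}:=w_t-\eta\nabla L(w_t),\qquad t\ge 0. \tag{GD}$$

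We study it on linearly separable data under the *logistic loss*,

$$L(w):=\frac1n\sum_{i=1}^n\ln\big(1+\exp(-y_ix_i^\top w)\big),\qquad (x_i,y_i)\in\mathbb R^d\times\{\pm1\}. \tag{1}$$

For a large stepsize $\eta$, a step can increase the loss, a regime known as the *edge of stability* (EoS; Cohen et al., 2021). Wu et al. (2024, Theorem 1) proved that GD converges nevertheless. For a fixed dataset and large $\eta$, their theorem makes three claims.

1. **The EoS phase.** The mean of the first $t$ losses is $\tilde O\big((1+\eta^2)/(\eta t)\big)$.
2. **Phase transition.** The loss falls below $1/\eta$ within $O(\eta)$ steps.
3. **The stable phase.** From then on the loss decreases, and $t$ steps later it is $\tilde O\big(1/(\eta t)\big)$.

Our contribution is a simpler proof of this theorem. A single inequality, valid on every time window, yields all three bounds. The only other lemma is a one-step descent estimate, which gives monotonicity. The complete argument is in Appendix A and invokes no outside result.

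### 1.1 Related Works

**The original proof.** Wu et al. (2024) use six lemmas. A *split comparator* controls the average loss and the iterate norm. The norm bound enters a perceptron argument, and inverting the resulting $\ln(t)/t$ estimate gives the transition time. A Hessian bound for $\ln L$ gives monotonicity, and a second comparator argument gives the stable rate. We keep their potentials $F$ and $G$ and their observation that $F\le 2G$ once $G\le 1/(2n)$. Our descent estimate is a version of their self-boundedness condition; see also Bach (2010).

**Perceptron arguments.** Bounding a sum of updates from above and below is the method of Novikoff (1962). Ji and Telgarsky (2018) apply it to the logistic loss, with loss derivatives in place of mistakes. Tyurin (2024) identifies the limit $\eta\to\infty$ of GD with a batch perceptron. Bao et al. (2025) treat Fenchel–Young losses by combining the perceptron argument with the split comparator.

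The closest work is that of Musat and Boumal (2026), who already avoid the split comparator when bounding the transition time. Their Lemma 3.1 is essentially our display (6) started at time zero. They control its cross term through softmax entropies and Jensen's inequality, and obtain the stable rate by a separate argument. Their Theorem 4.1 allows several classes and has no logarithm in the stable rate. However, it requires $\eta\ge n$ in our normalization and does not include the EoS bound.

We differ in two ways. A tangent line replaces the entropy estimates and retains the loss term that they discard, which gives the EoS bound. Starting the window at an arbitrary time then gives the stable rate from the same inequality.

**Sharper transition times.** For sufficiently large stepsizes, the transition time is bounded independently of $\eta$ in the plane (Crawshaw and Liu, 2026) and is at most polylogarithmic in $\eta$ in general (Gong and Li, 2026; see also Wen et al., 2026). These results need finer analyses of the trajectory. Gong and Li (2026, Section 3.1) also use the scalar tangent inequality, to bound the correlation between an iterate and its update. They still rely on the split comparator, and they quote the stable phase from Wu et al. (2024).

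## 2 GD for Logistic Regression

We work under the hypotheses of the original theorem.

**Assumption 1 (Bounded and separable data).** There are $\gamma>0$ and a unit vector $w_*$ such that each sample satisfies

- A. $\|x_i\|\le1$ and $y_i\in\{\pm1\}$;
- B. $\langle y_ix_i,w_*\rangle\ge\gamma$.

**Theorem 1 (Wu et al., 2024).** *Under Assumption 1, run (GD) on (1) from $w_0=0$ with any $\eta>0$. Put $F(w):=\frac1n\sum_{i=1}^n\exp(-y_ix_i^\top w)$.*

- **The EoS phase.** *All $t\ge1$ satisfy*
$$\frac1t\sum_{k=0}^{t-1}L(w_k)\le\frac{1+\ln^2(\gamma^2\eta t)+\eta^2/4}{\gamma^2\eta t}.$$

- **The stable phase.** *Whenever $L(w_s)\le1/\eta$, the sequence $(L(w_t))_{t\ge s}$ is decreasing, and*
$$L(w_t)\le\frac{2F(w_s)+\ln^2\big(\gamma^2\eta(t-s)\big)}{\gamma^2\eta(t-s)},\qquad t>s.$$

- **Phase transition time.** *Both $L(w_s)\le1/\eta$ and $F(w_s)\le1$ hold at some step*
$$s\le\tau:=\frac{60}{\gamma^2}\max\Big\{\eta,\ n,\ e,\ \frac{\eta+n}{\eta}\ln\frac{\eta+n}{\eta}\Big\}.$$

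Appendix A proves Theorem 1, with $24$ in place of $60$. The proof also covers windows with $\gamma^2\eta(t-s)<1$, whereas the original comparator estimates need the logarithm of this quantity to be nonnegative.

**Benefits of large stepsizes.** The accelerated rate follows by substitution, as shown in Appendix B.

**Corollary 2 (Wu et al., 2024).** *In Theorem 1, let $T\ge120\max\{e,n\}/\gamma^2$ and $\eta=\gamma^2T/120$. Then $\tau\le T/2$ and*

$$L(w_T)\le480\,\frac{\ln^2(\gamma^4T^2)}{\gamma^4T^2}.$$

**A proof technique.** Let $G(w):=\frac1n\sum_i 1/(1+\exp(y_ix_i^\top w))$. Fix a window $s\le k<t$ and put $\lambda:=\gamma^2\eta(t-s)$. Write $\bar L$, $\bar G$, and $Q$ for the averages of $L(w_k)$, $G(w_k)$, and $G(w_k)^2$ over this window. Our inequality is

$$\boxed{\ \bar L\ \le\ e^{-a}F(w_s)+a\bar G-\frac\lambda2\bar G^2+\frac\eta2Q\qquad\text{for every }a\in\mathbb R.\ } \tag{2}$$

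It compares each margin at step $k$ with the same margin at step $s$, raised by $a$. No parameter vector has to realize the raised margins, so there is no comparator to design.

The last term is the cost of a large stepsize. It is always at most $\eta\bar G/2$, and in the stable phase it is at most $\bar L/2$. In either case a concave quadratic in $\bar G$ remains. Its maximum gives the two loss bounds. Since $\bar L\ge0$, the quadratic must also be nonnegative, which forces $\bar G$ to be small and gives the transition time.

| Bound | Wu et al. (2024) | Musat and Boumal (2026), for $\eta\ge n$ | This paper |
|---|---|---|---|
| EoS phase | split comparator | not in their theorem | (2) at $a=\ln\lambda$ |
| Stable rate | second comparator and telescoping sum | separate descent argument | (2) at $a=\ln\lambda$ |
| Transition time | split comparator, norm bound, perceptron bound, inversion of $\ln(t)/t$ | perceptron inequality and two entropy lemmas | (2) at $a=\ln(2\eta+2n)$ |

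Each of the three proofs also uses a one-step descent lemma for monotonicity.

## 3 General Loss Functions

The argument for the EoS phase is not specific to the logistic loss. Let $\ell$ be nonnegative, convex, and differentiable with $0\le-\ell'\le C_g$, and define $L$ and $G$ by averaging $\ell$ and $-\ell'$ over the margins. For $s=0$, the proof of (2) applies with $\ell(a)$ in place of $e^{-a}F(w_0)$. Using $Q\le C_g\bar G$ and maximizing over $\bar G$ gives

$$\bar L\le\inf_a\Big\{\ell(a)+\frac{(a+\eta C_g/2)^2}{2\lambda}\Big\}\le\frac{\rho(\lambda)+\eta^2C_g^2/4}{\lambda},\qquad \rho(\lambda):=\inf_a\{\lambda\ell(a)+a^2\}.$$

This is the EoS bound of Wu et al. (2024) for linear predictors under general losses, with smaller constants.

## 4 Conclusion

The EoS bound, the stable rate, and the transition time for separable logistic regression all follow from inequality (2) and a one-step descent estimate. We have not revisited the separate results of Wu et al. (2024) on lower bounds, stochastic gradients, or wide networks.

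## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

H. Bao, S. Sakaue, and Y. Takezawa. Any-stepsize gradient descent for separable data under Fenchel–Young losses. *NeurIPS*, 2025. arXiv:2502.04889.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. *COLT*, 2026. arXiv:2602.12471.

X. Gong and A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.

Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

A.-A. Musat and N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.

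A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

A. Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. arXiv:2412.08424, 2024.

H. Wen, K. Wen, and J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.

J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024. arXiv:2402.15926.

## Appendix A. Proof of Theorem 1

Write $z_i:=y_ix_i$, $\ell(m):=\ln(1+e^{-m})$, and $g(m):=-\ell'(m)=1/(1+e^m)\in(0,1)$. Since $\ell=-\ln(1-g)$ and $\ln(1+x)<x$ for $x\ne0$,

$$g(m)<\ell(m)<e^{-m}=\frac{g(m)}{1-g(m)}. \tag{3}$$

Along the trajectory, set

$$L_k:=L(w_k),\qquad G_k:=\frac1n\sum_{i=1}^n g(z_i^\top w_k),\qquad v_k:=-\nabla L(w_k)=\frac1n\sum_{i=1}^n g(z_i^\top w_k)\,z_i.$$

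Then $w_{k+1}=w_k+\eta v_k$. Assumption 1 and (3) give

$$0<\gamma G_k\le\langle v_k,w_*\rangle\le\|v_k\|\le G_k<\min\{1,L_k\}. \tag{4}$$

The first lemma is inequality (2).

**Lemma 3 (A window inequality).** *Let $0\le s<t$ and $\lambda:=\gamma^2\eta(t-s)$. Let $\bar L,\bar G,Q$ be the averages of $L_k,G_k,G_k^2$ over $s\le k<t$. For every $a\in\mathbb R$,*

$$\bar L\le e^{-a}F(w_s)+a\bar G-\frac\lambda2\bar G^2+\frac\eta2Q.$$

**Proof.** Convexity of $\ell$ and (3) give $\ell(m)\le e^{-b}+g(m)(b-m)$ for all real $m$ and $b$. Take $m=z_i^\top w_k$ and $b=z_i^\top w_s+a$, and average over $i$. As $w_k-w_s=\eta\sum_{s\le j<k}v_j$, we obtain

$$L_k\le e^{-a}F(w_s)+aG_k-\eta\sum_{s\le j<k}\langle v_j,v_k\rangle. \tag{5}$$

With sums taken over the window, (4) gives $\|\sum_k v_k\|\ge\sum_k\langle v_k,w_*\rangle\ge\gamma\sum_kG_k$. Hence

$$2\sum_{j<k}\langle v_j,v_k\rangle=\Big\|\sum_kv_k\Big\|^2-\sum_k\|v_k\|^2\ge\gamma^2(t-s)^2\bar G^2-(t-s)Q. \tag{6}$$

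Average (5) over $k$ and insert (6). ∎

The second lemma shows that a small loss keeps decreasing.

**Lemma 4 (Descent).** *If $L_k\le1/\eta$, then $L_{k+1}<L_k$.*

**Proof.** For $|\delta|\le1$,

$$\ell(m+\delta)-\ell(m)=\ln\big(1+g(m)(e^{-\delta}-1)\big)\le g(m)(e^{-\delta}-1)\le g(m)(-\delta+\delta^2).$$

Apply this with $m=z_i^\top w_k$ and $\delta=\eta z_i^\top v_k$, for which $|\delta|\le\eta\|v_k\|\le\eta G_k<\eta L_k\le 1$ by (4). Averaging over $i$ gives

$$L_{k+1}-L_k\le-\eta\|v_k\|^2(1-\eta G_k)<0.\qquad∎$$

We now read off the three claims, using $cx-\lambda x^2/2\le c^2/(2\lambda)$ for the first two.

**Proof of Theorem 1.**

*The EoS phase.* Take $s=0$ in Lemma 3. Since $F(w_0)=1$ and $Q\le\bar G$,

$$0\le\bar L\le e^{-a}+\Big(a+\frac\eta2\Big)\bar G-\frac\lambda2\bar G^2. \tag{7}$$

The choice $a=\ln\lambda$ gives

$$\bar L\le\frac1\lambda+\frac{(\ln\lambda+\eta/2)^2}{2\lambda}\le\frac{1+\ln^2\lambda+\eta^2/4}{\lambda}.$$

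*The stable phase.* Suppose $L_s\le1/\eta$. By Lemma 4 and induction, $(L_k)_{k\ge s}$ is decreasing. Thus $L_t\le\bar L$, and $\eta G_k^2\le\eta L_k^2\le L_k$ for $k\ge s$, so $\eta Q\le\bar L$. Lemma 3 with $a=\ln\lambda$ now gives

$$L_t\le\bar L\le2\bar L-\eta Q\le\frac{2F(w_s)+\ln^2\lambda}{\lambda}.$$

*Phase transition time.* Put $r:=(\eta+n)/\eta$ and $N:=2(\eta+n)=2\eta r$. Suppose that $t\ge1$ and $G_k>1/N$ for all $k<t$. Take $a=\ln N$ in (7), so that $e^{-a}=1/N<\bar G$. Dividing by $\bar G$ and using $1+\ln(2\eta)\le2\eta$, we get

$$\frac{\gamma^2t}{4r}=\frac{\lambda}{2N}\le\frac\lambda2\bar G\le1+\ln N+\frac\eta2\le\frac{5\eta}2+\ln r.$$

Therefore

$$\gamma^2t\le10(\eta+n)+4r\ln r\le24\max\{\eta,\ n,\ r\ln r\}\le\gamma^2\tau.$$

So there is a first step $s$ with $G_s\le1/N$, and it satisfies $s\le\tau$. At this step, $g(z_i^\top w_s)\le nG_s\le1/2$ for every $i$. By (3),

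$$L_s\le F(w_s)\le2G_s\le\frac1{\eta+n}\le\min\Big\{\frac1\eta,\ 1\Big\}.\qquad∎$$

## Appendix B. Proof of Corollary 2

Here $\eta\ge\max\{e,n\}$, so $r=(\eta+n)/\eta\le2$ and $r\ln r<e$. Hence $\tau=60\eta/\gamma^2=T/2$. Take $s\le T/2$ from the last part of Theorem 1. Then $\lambda=\gamma^2\eta(T-s)$ satisfies $1\le\gamma^4T^2/240\le\lambda\le\gamma^4T^2$. The stable phase bound with $F(w_s)\le1$ gives

$$L(w_T)\le240\,\frac{2+\ln^2(\gamma^4T^2)}{\gamma^4T^2}\le480\,\frac{\ln^2(\gamma^4T^2)}{\gamma^4T^2}.\qquad∎$$
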